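# Strongly polynomial-time bicriteria approximation with few calls to a black box

Claude

*Autonomous unpublished manuscript*

**Abstract**

We wish to choose a feasible subset of $m$ elements that minimizes one cost subject to a budget on another. Levin obtained a $(\rho[1+\frac1\gamma],\rho[1+\gamma])$-approximation from a $\rho$-approximation algorithm for a single cost, by simulating that algorithm and rerunning it for its comparisons. For additive costs and fixed $\rho$ and $\gamma$, we obtain this guarantee using the algorithm only as a black box. If $\rho=1$, then $\lceil\log_2(m+2)\rceil+2$ calls suffice. If $\rho>1$, then $m+O(\log m)$ calls suffice and give a slightly better ratio. Both bounds are optimal up to constant factors among deterministic black-box methods. We also give versions for weighted sums with bounded weights, which must be integers if $\rho>1$.

**Keywords:** bicriteria optimization, approximation algorithms, strongly polynomial algorithms, oracle complexity.

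## 1 Introduction

Let $\mathcal E$ be a ground set of $m\ge2$ elements, and let $SOL$ be a family of feasible subsets of $\mathcal E$. For a non-negative function $g$ on $\mathcal E$, let $f(g,E)$ be the $g$-cost of $E\in SOL$. In the BICRITERIA COMBINATORIAL OPTIMIZATION PROBLEM we are given non-negative integer functions $c,d$ and a budget $D$, and we minimize $f(c,E)$ over the sets $E\in SOL$ with $f(d,E)\le D$. We suppose that such a set exists. We denote an optimal one by $OPT$ and put $C=f(c,OPT)$. An $(\alpha,\beta)$-approximation algorithm returns $E\in SOL$ with $f(c,E)\le\alpha C$ and $f(d,E)\le\beta D$.

**Assumption 1** $f(g,E)=\sum_{e\in\mathcal E}w_E(e)g(e)$, *where each weight $w_E(e)$ is zero or lies in $[1,W]$, for a known $W$.*

**Assumption 2** *An algorithm $A$ is available that, for any non-negative rational $g$, returns a member of $SOL$ whose $g$-cost is at most $\rho$ times the minimum.*

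The main case is that of *additive* costs, where $f(g,E)=g(E)=\sum_{e\in E}g(e)$ and $W=1$. Let $T$ bound the time needed to call $A$ and evaluate the costs of its answer. We fix rationals $\rho\ge1$ and $\gamma>0$, and from now on write
$$\alpha=\rho\Big(1+\frac1\gamma\Big),\qquad \beta=\rho(1+\gamma),\qquad\text{so that}\quad \frac\rho\alpha+\frac\rho\beta=1. \tag{1}$$
Constants in asymptotic notation may depend on $\rho$ and $\gamma$. Logarithms are to base 2.

Marathe et al. [12] approached this problem by a weakly polynomial binary search over combinations of $c$ and $d$. Levin [10] replaced the search by Megiddo's parametric method [13]. He requires $A$ to be deterministic and to use only additions, multiplications by constants, and comparisons. If $A$ makes $T_a$ arithmetic operations and $T_c$ comparisons, his $(\alpha,\beta)$-approximation runs $A$ up to $O(T_c)$ times and takes $O(T_a+T_c[T_a+T_c])$ time. The techniques of [5, 14] reduce this for problems with suitable parallel algorithms.

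Halffmann et al. [8] later gave a weakly polynomial $(\rho[1+\frac2\gamma],\rho[1+2\gamma])$-approximation for arbitrary $A$ and $\gamma\le1$. For $\rho=1$ they reached the ratio $(\alpha,\beta)$, again by parametric search. Bazgan et al. [2] studied the corresponding approximation of Pareto sets.

Three general tools avoid the simulation of $A$ when costs are additive. For $\rho=1$, the equation solved in [10] is of the type handled by the discrete Newton method [15], whose accelerated version by Dadush et al. [6] takes $O(m\log m)$ calls. For any $\rho$, binary search after the preprocessing of Frank and Tardos [7] takes $O(m^3)$ calls. Finally, if a further factor of $1+\epsilon$ is tolerated, a standard search over the sorted costs takes $O(\log\frac m\epsilon)$ calls (see, e.g., [4, 11]).

We prove the following bounds. The algorithms use $A$ as a black box, and for additive costs they are strongly polynomial whenever $A$ is.

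| $\rho$ | Costs | Guarantee | Calls to $A$ | Result |
|---|---|---|---|---|
| $1$ | additive | $(\alpha,\beta)$ | $\lceil\log(m+2)\rceil+2$ | Theorem 5 |
| $1$ | Assumption 1 | $(\alpha,\beta)$ | $\log m+\log\log(2W)+O(1)$ | Theorem 5 |
| any | additive | $(\alpha-\frac{\alpha-1}{5m},\beta)$ | $m+2\log m+O(1)$ | Theorem 7 |
| any | Assumption 1, integer weights | $(\alpha,\beta)$ | $O(m\log(mW))$ | Theorem 8 |

For additive costs, the $O(T^2)$ running time of [10] thus becomes $O((T+m)\log m)$ if $\rho=1$, and $O((T+m)m)$ if $\rho>1$.

We also show that the two additive bounds are tight for deterministic black-box methods, even for those that may pass arbitrary non-negative cost functions to $A$. For $\rho=1$ such a method needs $\log m-\log\log m-O(1)$ calls (Theorem 9). For every fixed $\rho>1$ it needs $\Omega(m)$ calls. More precisely, for $\rho>1$ and $0\le\epsilon\le1$, the optimal number of calls for a $([1+\epsilon]\alpha,\beta)$-approximation is $\Theta(\min\{m,\log\frac m\epsilon\})$ (Theorem 12). Section 5 compares our assumptions with those of [10].

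## 2 A logarithmic number of calls when $\rho=1$

The first two lemmas hold for every $\rho$. Every positive $c$-cost or $d$-cost is at least 1. Hence a budget $D=0$ can be replaced by $\frac1{2\beta}$, and we assume $D>0$.

Our basic step is the test of [10, 12], written in a different normalization. For $t>0$, the *test at $t$* calls $A$ with
$$g_t=\frac{c}{\alpha t}+\frac{d}{\beta D}.$$
If the answer $E$ satisfies $f(g_t,E)\le1$, the test *succeeds* and $E$ is *accepted*. Otherwise the test *fails*.

**Lemma 3** *A solution accepted at $t$ has $f(c,E)\le\alpha t$ and $f(d,E)\le\beta D$. If $t\ge f(c,OPT)$, the test succeeds, and if $t>f(c,OPT)$, then $f(g_t,E)<1$. These statements remain true, for the same set $OPT$, when $c$ is replaced by any non-negative function.*

**Proof:** The first claim holds because both terms of $g_t$ are non-negative. The others follow from (1) and
$$f(g_t,E)\le\rho f(g_t,OPT)\le\frac\rho\alpha\cdot\frac{f(c,OPT)}t+\frac\rho\beta .\qquad\blacksquare$$

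In particular, failure at $t$ proves that $t<C$. Tests below $C$ may succeed or fail in any pattern. Our binary searches need no monotonicity, because they only maintain a failure at one end and a success at the other.

We first find the scale of $C$. Order the elements so that $c(e_1)\le\dots\le c(e_m)$, and let $P_j=c(e_1)+\dots+c(e_j)$, with $P_0=0$. Form the sorted list
$$\mathcal L=\Big\{\frac1{2\alpha}\Big\}\cup\big\{4^iP_j:\ P_j>0,\ 0\le i\le\lceil\log_4W\rceil\big\}.$$
Put a dummy failure before the list and a dummy success after it. By binary search, find an entry $t_0$ that succeeds and whose predecessor fails. The number of calls is at most
$$q=\big\lceil\log\big(m(1+\lceil\log_4W\rceil)+2\big)\big\rceil .$$

**Lemma 4** *The entry $t_0$ belongs to $\mathcal L$. If $C=0$, the solution accepted at $t_0$ has $c$-cost zero. If $C>0$, then $t_0<4C$.*

**Proof:** Every member of $\mathcal L$ before $t_0$ is less than $C$. If $C=0$, then $t_0=\frac1{2\alpha}$. The accepted solution then has $c$-cost at most $\frac12$, and hence zero.

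If $C>0$, it suffices to find a member of $\mathcal L$ in $[C,4C)$. Let $j$ be the largest index with $w_{OPT}(e_j)>0$, so that $c(e_j)\le C\le WP_j$. If $P_j<C$, take the least number $4^iP_j$ that is at least $C$. Otherwise let $l\le j$ be the least index with $P_l\ge C$. Then $P_l=P_{l-1}+c(e_l)<2C$. $\blacksquare$

All our algorithms begin with this search, and they stop as soon as a solution of $c$-cost zero is accepted. We may therefore assume that $C>0$.

Now let $\rho=1$. Denote by $E_1$ the solution accepted at $t_0$. Perform the test at $t_1=f(c,E_1)/\alpha$, and let $E_2$ be the answer. If it succeeds, perform the test at $t_2=f(c,E_2)/\alpha$, and let $E_3$ be the answer. Return the accepted solution of least $c$-cost.

Unlike the method of [10], this algorithm does not solve a parametric equation. The proof shows that two steps already give the exact guarantee. Inequality (2) below is a variant of the basic inequality for Newton's method in [15].

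**Theorem 5** *If $\rho=1$, this is a $(1+\frac1\gamma,1+\gamma)$-approximation algorithm that makes at most $q+2$ calls to $A$. For additive costs it makes at most $\lceil\log(m+2)\rceil+2$ calls and takes $O((T+m)\log m)$ time.*

**Proof:** The bound on the $d$-cost follows from Lemma 3. Suppose that every accepted solution has $c$-cost above $\alpha C$. Then $t_1>C$, so $E_2$ is accepted. Hence $t_2>C$, so $E_3$ is accepted, and $t_3=f(c,E_3)/\alpha$ also exceeds $C$. With $u_i=f(d,E_i)/(\beta D)$, Lemma 3 gives
$$\frac{t_2}{t_1}+u_2<1\qquad\text{and}\qquad\frac{t_3}{t_2}+u_3<1.$$
In particular $t_2<t_1$. Furthermore,
$$\frac{t_1-t_2}{t_0}\ \le\ u_2\ \le\ u_3-\frac{t_2-t_3}{t_1}\ \le\ \frac{(t_2-t_3)(t_1-t_2)}{t_1t_2}.$$
Here the first inequality uses the optimality of $E_1$ for $g_{t_0}$ and $u_1\ge0$. The second uses the optimality of $E_2$ for $g_{t_1}$, and the third uses $u_3\le(t_2-t_3)/t_2$. Multiplying by $t_1/(t_1-t_2)$ gives
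$$\frac{t_1}{t_0}+\frac{t_3}{t_2}\le1. \tag{2}$$
The product of these two fractions is therefore at most $\frac14$. Since $t_1>t_2$, we get $t_3<t_0/4<C$ by Lemma 4, a contradiction.

The work outside the tests is dominated by sorting. $\blacksquare$

## 3 $\rho>1$

The last proof compared answers of $A$ with one another, which requires $A$ to be exact. The results of this section hold for all $\rho\ge1$. We begin with the standard approximate search.

**Lemma 6** *For $0<\epsilon\le1$, at most $q+\lceil\log\frac4\epsilon\rceil$ calls find a successful test at a value $U<(1+\epsilon)C$, and hence a $([1+\epsilon]\alpha,\beta)$-approximation.*

**Proof:** Bisect $[0,t_0]$ a total of $\lceil\log\frac4\epsilon\rceil$ times, keeping the lower end below $C$ and a success at the upper end. The final length is at most $\epsilon t_0/4<\epsilon C$. $\blacksquare$

For additive costs we recover more than this loss by guessing one expensive element of $OPT$. Such guessing is a familiar device in approximation schemes (see, e.g., [16]). Here we make the guessed element free, so that its cost is paid once and is not multiplied by $\alpha$.

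Apply Lemma 6 with $\epsilon=\frac{\alpha-1}{4\alpha m}$, and put $t=(1+\epsilon)U$. For each element $e$ with $c(e)<t$, let $c^e$ be obtained from $c$ by changing the cost of $e$ to zero. Perform the test at $t-c(e)$ with $c^e$ in place of $c$. Among all solutions accepted in either stage, return the one of least $c$-cost, denoted by $HEU$.

**Theorem 7** *For additive costs, this is an $(\alpha-\frac{\alpha-1}{5m},\beta)$-approximation algorithm. It makes at most*
$$m+\lceil\log(m+2)\rceil+\Big\lceil\log\frac{16\alpha m}{\alpha-1}\Big\rceil$$
*calls to $A$ and takes $O((T+m)m)$ time.*

**Proof:** Lemma 3 gives $d(HEU)\le\beta D$. If $t\le C$, then $c(HEU)\le\alpha U\le\alpha C/(1+\epsilon)$.

Suppose that $t>C$, and let $e$ be the element of $OPT$ with the largest $c$-cost. Then $C/m\le c(e)<t$ and $c^e(OPT)<t-c(e)$. By Lemma 3, the test for $e$ accepts a solution $E$, and
$$\begin{aligned}
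c(HEU)&\le c^e(E)+c(e)\\
&\le\alpha t-(\alpha-1)c(e)\\
&\le\alpha(1+3\epsilon)C-\frac{\alpha-1}mC\ =\ \alpha(1-\epsilon)C.
\end{aligned}$$
The second inequality is Lemma 3, and the third uses $t<(1+\epsilon)^2C$.

In both cases $c(HEU)\le\alpha C/(1+\epsilon)$. As $\epsilon\le\frac14$, we have $\alpha/(1+\epsilon)\le\alpha(1-\frac45\epsilon)=\alpha-\frac{\alpha-1}{5m}$. $\blacksquare$

With general weights, the free element may have a much larger weight in $E$ than in $OPT$. For integer weights we therefore use a different search.

We need the following theorem of Frank and Tardos [7]. Given $c\in\mathbb Q^m$ and a positive integer $N$, one can find an integer vector $\bar c$ with $\|\bar c\|_\infty\le2^{4m^3}N^{m(m+2)}$ such that $\bar c\cdot z$ and $c\cdot z$ have the same sign for every integer vector $z$ with $\|z\|_1<N$. The number of arithmetic operations is polynomial in $m$ and $\log N$.

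Write $\alpha=p/p'$ with positive integers $p,p'$, and take $N=(p+p')mW+1$. Replacing $c$ by $\bar c$ preserves non-negativity, the optimality of $OPT$, and the truth or falsity of each inequality $f(c,E)\le\alpha f(c,OPT)$. We make this replacement, so that all $c$-costs have bit length polynomial in $m$ and $\log W$.

Start with the solution of Lemma 4, and let $B=(2m+3)W$. A test at a non-positive value is declared a failure without calling $A$. Perform the following round $2m+2$ times, where $E$ is the current solution and $y=f(c,E)/\alpha$.

1. If the test at $y-1/p$ fails, stop.
2. By binary search on $j\ge0$, find a success at $y-2^j/p$ and a failure at $y-2^{j+1}/p$.
3. Bisect the interval between these values $\lceil\log B\rceil$ times. Replace $E$ by the solution accepted at the final upper end.

Return the current solution. We bound the number of rounds by a counting argument of the kind used for Goemans' lemma in [15].

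**Theorem 8** *If all weights lie in $\{0,1,\dots,W\}$, this is an $(\alpha,\beta)$-approximation algorithm. It makes $O(m\log(mW))$ calls to $A$, and the number of other arithmetic operations is polynomial in $m$ and $\log W$.*

**Proof:** The exponent $j$ is at most $\log(py)$, so each round makes $O(\log(mW))$ calls. Every current solution has $d$-cost at most $\beta D$. Both $y$ and $C$ are multiples of $1/p$, so a stop in step 1 implies $y\le C$, as required.

A completed round replaces $y$ by some $y'\le y-2^j/p$, and the final failure shows that $y'-C<2^j/(pB)$. If $y'>C$, it follows that $y'-C<(y-C)/B$.

Suppose that the output has $c$-cost above $\alpha C$. Then the $r=2m+3$ successive solutions $E_1,\dots,E_r$ have gaps $\Delta_i=f(c,E_i)/\alpha-C$ with $0<\Delta_{i+1}<\Delta_i/B$. Hence the $B^r$ sums $\sum_ix_i\Delta_i$, for $x\in\{0,\dots,B-1\}^r$, are distinct. Each sum is determined by the vector $\sum_ix_i(w_{E_i},1)$, which lies in $\{0,\dots,B^2-1\}^{m+1}$. Thus $B^{2m+3}\le B^{2m+2}$, a contradiction. $\blacksquare$

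## 4 Lower bounds

In this section costs are additive. A *black-box method* knows $\mathcal E,c,d,D,\rho,\gamma$ and learns about $SOL$ only from the answers of $A$. It may call $A$ with any non-negative cost function, and its other computation is unrestricted. We consider deterministic methods and may assume that they never repeat a call.

As is usual for oracle lower bounds (compare [3]), we hide one good solution among bad ones. An adversary answers the calls and only afterwards fixes $SOL$. On cost functions that were never submitted, $A$ is defined to return an optimum.

### 4.1 $\rho=1$

**Theorem 9** *Let $\alpha'\ge1$. Every deterministic black-box $(\alpha',\beta)$-approximation method makes at least $\log m-\log\log m-O(1)$ calls on some instance, even if $A$ is exact.*

**Proof:** Let $Q=\lfloor\log m-\log\log m-\log(8\beta)\rfloor$, which we may assume positive. We show that $Q$ calls do not suffice.

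Put $D=Q$, $K=\lfloor\beta Q\rfloor+1$ and $n=2^{Q+1}K$, and choose an integer $M\ge2\alpha'$. The ground set contains $J=\{e_1,\dots,e_n\}$, with $c(e_j)=M^j$ and $d(e_j)=0$. It also contains a set $R$ of $(Q+1)K$ elements with $c=0$ and $d=1$. These are at most $2^{Q+3}\beta Q\le m$ elements, and any others are unused.

The adversary shrinks $J$ and $R$, and enlarges an initially empty set $P$. Let $g$ be the function in call $s$. Remove the $K$ cheapest elements under $g$ from $R$. Call this set $Z$, and let $\theta$ be the largest value of $g$ on $Z$. Split $J$ by index into a lower half $J^-$, of size $\lfloor|J|/2\rfloor$, and an upper half $J^+$.

* If some $e\in J^+$ has $g(e)\le\theta$, declare feasible the union of $P$, $\{e\}$ and $s-1$ elements of $Z$. Replace $J$ by $J^-$.
* Otherwise declare $P\cup Z$ feasible. Then move the first $K$ elements of $J^+$ to $P$, and replace $J$ by the rest of $J^+$.

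Answer with the $g$-cheapest set declared so far. Each call divides $|J|+2K$ by at most 2, so $|J|\ge2K$ before every call and these steps are possible. At the end declare one more set $S$, consisting of $P$ and $Q$ elements of $R$. The declared sets form $SOL$.

Every set declared after call $s$ contains $P$ and at least $s$ elements of $R$, as these sets stand after that call. The elements remaining in $R$ have $g$-cost at least $\theta$. In the first case, the set declared in call $s$ costs at most $g(P)+s\theta$. In the second, it costs at most the $g$-cost of the enlarged $P$. No later set is cheaper, so every answer is optimal.

A set declared in the second case has $d$-cost $K>\beta D$. A set declared in the first case contains an element $e_j$ whose index exceeds all indices in the final $P$. Since $c(S)<2M^{j-1}$, such a set has $c$-cost above $\alpha'c(S)$. As $d(S)=D$, the only correct output is $S$. But at least $K>Q$ elements remain in $R$, so at least two choices of $S$ agree with all the answers. $\blacksquare$

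### 4.2 $\rho>1$

Here the bad solutions will miss one of the two guarantees by a very small amount. This requires costs for which every large set has very dense subset sums. We construct them by the usual Fourier method for subset sums (see, e.g., [1]). Write $[n]=\{1,\dots,n\}$.

**Lemma 10** *For every positive integer $N$ there is $\kappa>0$ such that the following holds for all large $k$, with $n=Nk$ and $\delta=2^{-\kappa k}$. There are rationals $v_1,\dots,v_n\in[1,2]$ such that, whenever $R\subseteq[n]$ and $k\le\tau\le v(R)/2$, some $X\subseteq R$ has $\tau<v(X)<\tau+\delta$.*

**Proof:** Let $\|x\|$ be the distance from $x$ to the nearest integer, and define $\eta$ by $\sqrt{20\eta}=2^{-N-2}$. Draw the $v_i$ independently and uniformly from $[1,2]$. For $\theta\ge\frac14$,
$$\Pr[\|\theta v_i\|\le2\eta]\le4\eta\lceil\theta\rceil/\theta\le20\eta.$$
The probability that this event occurs for at least $k/2$ indices is at most $2^n(20\eta)^{k/2}=4^{-k}$.

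The grid $\frac14+\frac\eta2\mathbb Z$ has $O(2^k)$ points in $[\frac14,2^k]$. So for large $k$ we can choose $v$ such that, at each of these points, fewer than $k/2$ indices have $\|\theta v_i\|\le2\eta$. This condition is open, so we may take $v$ rational. Rounding $\theta$ down to the grid changes $\theta v_i$ by at most $\eta$. Therefore
$$|\{i:\|\theta v_i\|\le\eta\}|<k/2\qquad\text{for all }\theta\in[\tfrac14,2^k]. \tag{3}$$
Choose $0<\kappa\le\frac13$ with $2^{-4\kappa}\ge\cos(\pi\eta)$.

Given $R$ and $\tau$, delete elements of $R$ until $2\tau\le v(R)<2\tau+2$. Then $|R|\ge k$. Put $r=\delta/2$ and $s=v(R)/2-\tau-r$, so that $|s|\le1$. The function $\phi(x)=\max\{0,1-|x|/r\}$ has Fourier transform $\hat\phi(\theta)=\sin^2(\pi r\theta)/(\pi^2r\theta^2)$, which is non-negative and has integral 1. For a uniformly random $X\subseteq R$, Fourier inversion gives
$$\mathbb E\,\phi(v(X)-\tau-r)=\int_{-\infty}^{\infty}\hat\phi(\theta)\cos(2\pi\theta s)\prod_{i\in R}\cos(\pi\theta v_i)\,d\theta .$$

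We split the integral into three ranges.

* For $|\theta|\le\frac14$ the integrand is non-negative. For $|\theta|\le\frac1{10n}$ we have $\hat\phi(\theta)\ge r/2$, and each of the at most $n+1$ cosines is at least $1-\frac1{2n^2}$. The integrand is then at least $r/4$, so this range contributes at least $\delta/(40n)$.
* By (3), the range $\frac14\le|\theta|\le2^k$ contributes at most $\cos(\pi\eta)^{k/2}\le\delta^2$ in absolute value.
* The range $|\theta|>2^k$ contributes at most $2/(\pi^2r2^k)\le\delta^2$ in absolute value.

For large $k$ the expectation is positive, so some $X$ has $|v(X)-\tau-r|<r$. $\blacksquare$

Let $\Lambda=\lceil4\max\{\alpha,\beta\}\rceil$ and $N=96\Lambda^2$, and take $n,v,\delta$ from Lemma 10. A *random set* will contain each index of $[n]$ independently with probability $1/(6\Lambda^2)$, so its expected size is $16k$. A family is *down-closed* if it contains all subsets of its members.

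**Lemma 11** *For each non-negative $g$ on $[n]$, there are $\sigma\ge0$ and a down-closed family $\mathcal D$ such that:*

*(i) a random set belongs to $\mathcal D$ with probability at least $\frac12$;*

*(ii) $g(S)\ge\sigma v(S)$ for every $S\in\mathcal D$ with $v(S)\ge k$;*

*(iii) for every $\tau\in[3k,\Lambda k-1]$, some $X\subseteq[n]$ has $v(X)>\tau$ and $g(X)\le\sigma(\tau+\delta)$.*

**Proof:** Let $Z$ consist of $3\Lambda k$ indices with the smallest ratios $g_i/v_i$, and let $\theta$ be the largest ratio in $Z$. Put $y_i=\theta v_i-g_i\ge0$ on $Z$, and $y_i=0$ elsewhere. Then $g_i\ge\theta v_i-y_i$ for all $i$, with equality on $Z$. Define
$$Y=\frac{y(Z)}{3\Lambda},\qquad\sigma=\theta-\frac Y{\Lambda k},\qquad\mathcal D=\Big\{S:\ y(S)\le\frac Y\Lambda\Big\}.$$
A random set has expected $y$-value $Y/(2\Lambda)$, so Markov's inequality gives (i). For $S$ as in (ii), we have $g(S)\ge\theta v(S)-Y/\Lambda\ge\sigma v(S)$.

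For (iii), let $H$ consist of $k$ members of $Z$ with the largest values $y_i$. Then $y(H)\ge Y$ and
$$k\le\tau-v(H)\le\Lambda k\le v(Z\setminus H)/2.$$
Lemma 10, applied to $Z\setminus H$, extends $H$ to a set $X\subseteq Z$ with $\tau<v(X)<\tau+\delta\le\Lambda k$. Hence $0\le g(X)\le\theta v(X)-Y\le\sigma v(X)$. This proves both $\sigma\ge0$ and (iii). $\blacksquare$

**Theorem 12** *Fix $\rho>1$ and $\gamma>0$. For additive costs, large $m$ and $0\le\epsilon\le1$, the least worst-case number of calls of a deterministic black-box $([1+\epsilon]\alpha,\beta)$-approximation method is $\Theta(\min\{m,\log\frac m\epsilon\})$. For $\epsilon=0$ this means $\Theta(m)$.*

**Proof:** Lemma 6 and Theorem 7 give the upper bound.

For the lower bound, put $a=\rho/\alpha$ and $b=\rho/\beta$, so that $a+b=1$. Choose an integer $h$ with $\rho^h\ge2$ and $hb\ge1$. This is where we use $\rho>1$. Let $k=\lfloor m/(2N)\rfloor$ and $\ell_s=(6h)^{-s}/\alpha$. We will show that $Q$ calls do not suffice whenever
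$$Q\le k,\qquad \ell_Q\ge\frac{4\delta}{\min\{a,b\}},\qquad \ell_Q\ge8k\epsilon. \tag{4}$$
This implies the theorem. Indeed, if $\epsilon<m^{-2}$, then $\log\frac1{m\epsilon}\ge\frac13\log\frac m\epsilon$, so (4) allows $Q=\Omega(\min\{m,\log\frac m\epsilon\})$. If $\epsilon\ge m^{-2}$, Theorem 9 with $\alpha'=2\alpha$ already gives the bound.

*The instance.* Take two disjoint copies $\mathcal E_c$ and $\mathcal E_d$ of $[n]$, leaving any other elements unused. Element $i$ has $(c,d)=(v_i,0)$ in $\mathcal E_c$ and $(c,d)=(0,v_i)$ in $\mathcal E_d$. The budget is $D=3k$. Multiplication by a common denominator makes the data integral, and we suppress this scaling.

The adversary keeps an interval, which is initially $[D,D+1/\alpha]$ and has length $\ell_s$ after $s$ calls. If $[L_Q,U_Q]$ is the last interval, the feasible family will be
$$SOL=\{X\subseteq\mathcal E_d:d(X)>\beta D\}\ \cup\ \{X\subseteq\mathcal E_c:c(X)>\alpha U_Q\}\ \cup\ \{S\}, \tag{5}$$
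where $S$ is chosen at the end.

*Answering call $s$.* Let $g$ be the submitted function. Apply Lemma 11 to its restrictions to the two copies, obtaining $\sigma_c,\sigma_d$ and two down-closed families. For $t$ in the current interval define
$$\psi_c(t)=\min\{g(X):X\subseteq\mathcal E_c,\ c(X)>\alpha t\},\qquad\psi_d=\min\{g(X):X\subseteq\mathcal E_d,\ d(X)>\beta D\}.$$
The function $\psi_c$ is non-decreasing. Both $\alpha t$ and $\beta D$ lie in $[3k,\Lambda k-1]$, so
$$\psi_c(t)\le\sigma_c(\alpha t+\delta),\qquad\psi_d\le\sigma_d(\beta D+\delta). \tag{6}$$
Let $t^*=\beta D\sigma_d/(\alpha\sigma_c)$ if $\sigma_c>0$, and $t^*=0$ otherwise. We shrink the interval in three steps.

First, keep an outer third whose distance from $t^*$ is at least $\ell_{s-1}/6=h\ell_s$.

Second, keep a half of this third on which $\psi_c$ grows by a factor of at most 2. To see that one exists, let $u_0<u_1<u_2$ be the ends and midpoint of the third, and let $X_0,X_1$ attain $\psi_c(u_0),\psi_c(u_1)$. If $X_0=X_1$, then $\psi_c$ is constant on $[u_0,u_1]$. Otherwise $X_0\cup X_1$ properly contains one of the two sets, so $c(X_0\cup X_1)>\alpha u_0+1\ge\alpha u_2$. Then $\psi_c(u_2)\le g(X_0)+g(X_1)\le2\psi_c(u_1)$.

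Third, cut this half into $h$ equal parts. Since $\rho^h\ge2$, one part $[L,U]$ satisfies
$$\psi_c(U)\le\rho\,\psi_c(L). \tag{7}$$
This part is the new interval. Answer with a set attaining $V=\min\{\psi_c(U),\psi_d\}$.

We claim that
$$V\le\rho\,[\sigma_cL+\sigma_d(D-\delta)]. \tag{8}$$
If $\sigma_c=0$, then $V=0$ by (6). Otherwise, by (6) and division by $\alpha\sigma_c$, it suffices to show that
$$\min\{U+\delta,\ t^*(1+\delta/D)\}\le aL+bt^*(1-\delta/D).$$
Note that $U+h\ell_s\le2D$. If $t^*\le L-h\ell_s$, then by (4) the right-hand side is at least
$$t^*+ah\ell_s-2\delta\ \ge\ t^*+2\delta\ \ge\ t^*(1+\delta/D).$$
If $t^*\ge U+h\ell_s$, it is at least
$$a(U-\ell_s)+b(U+h\ell_s)-2\delta\ \ge\ U+b\ell_s-2\delta\ \ge\ U+\delta,$$
where we used $hb\ge1$ and (4). This proves (8).

*Choosing $S$.* The calls have produced at most $2Q$ down-closed families on $[n]$. Harris' inequality [9] states that, under a product measure, the probability of an intersection of down-closed families is at least the product of their probabilities. So a random set belongs to all of them with probability at least $4^{-Q}\ge4^{-k}$. By the Chernoff bound, it has fewer than $8k$ elements with probability at most $e^{-2k}<4^{-k}$. Hence some $R$ with $|R|\ge8k$ belongs to all the families, and so do its subsets.

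As $v(R)/2\ge4k$, Lemma 10 gives $S_d,S_c\subseteq R$ with
$$D-\delta<v(S_d)<D,\qquad L_Q<v(S_c)<L_Q+2\delta.$$
There are at least two choices of $S_c$, one for $\tau=L_Q$ and another for $\tau=L_Q+\delta$. Let $S$ be the union of the copy of $S_c$ in $\mathcal E_c$ and the copy of $S_d$ in $\mathcal E_d$.

*Validity of the answers.* Consider any call, with its function $g$ and new interval $[L,U]\supseteq[L_Q,U_Q]$. The answer belongs to (5), because $U\ge U_Q$. Each set in the first part of (5) has $g$-cost at least $\psi_d\ge V$. Each set in the second part has $g$-cost at least $\psi_c(L)\ge V/\rho$, by (7). Finally, Lemma 11(ii) and (8) give
$$g(S)\ge\sigma_cL+\sigma_d(D-\delta)\ge V/\rho.$$
Thus the answer is a $\rho$-approximation.

*The output.* The set $S$ meets the budget, so $C\le c(S)\le4k$. The sets in the first part of (5) have $d$-cost above $\beta D$. By (4), those in the second part have $c$-cost above
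$$\alpha U_Q\ \ge\ \alpha\Big(c(S)+\frac{\ell_Q}2\Big)\ \ge\ \alpha(1+\epsilon)c(S).$$
So $S$ is the only correct output. Two choices of $S$ agree with all the answers, and the method is wrong for at least one of them. $\blacksquare$

## 5 Discussion

We ask less of $A$ than Levin [10] does. It may round or multiply costs, solve linear programs, or give different valid answers to the same input.

We ask more of $f$. In [10] it need only be non-negative and linear on combinations of $c$ and $d$, whereas our bounds involve the range $W$ of the weights. For $\rho=1$ this is a mild restriction, since Theorem 5 makes $O(\log m)$ calls whenever $\log W$ is polynomial in $m$. Moreover, its two final tests use only the assumptions of [10]. Under those assumptions, if $D>0$ and the positive $c$-costs lie in $[1,U]$, we may take $\mathcal L$ to consist of $\frac1{2\alpha}$ and the powers of 4 from 1 to $4U$. The exact guarantee then takes $\log\log(2U)+O(1)$ calls.

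For $\rho>1$ and weights that cannot be scaled to bounded integers, we prove only Lemma 6. Our results do not replace the theorem of [10] in that case.

The lower bounds concern deterministic methods that do not inspect $A$. In particular, they do not exclude the problem-specific speedups of [5, 14]. We leave open whether randomization can achieve the guarantee $(\alpha,\beta)$ for $\rho>1$ with $o(m)$ calls in polynomial time.
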